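# Maximum likelihood for the generalized Mallows model for matchings: an approximation scheme and NP-hardness

Claude

*Autonomous unpublished manuscript*

Irurozki, Calvo and Lozano introduced the Generalized Mallows Model under the Hamming distance. They estimate its central matching by a linear assignment, with an asymptotic guarantee, and conjecture that exact maximum likelihood estimation is NP-hard. In this paper, we give a guarantee that holds for every sample. When the dispersion parameters range over $\mathbb R^n$, a randomized algorithm maximizes the average log-likelihood of $m$ permutations of $n$ items, up to an additive error $\varepsilon\le 1/2$, in time $\mathrm{poly}(m)\,n^{O(\log^7(1/\varepsilon))}$. We also prove the conjecture, under polynomial-time Turing reductions. For every fixed $\alpha>0$, achieving additive error $\exp(-n^\alpha)$ is NP-hard, with real or with nonnegative dispersion parameters, even when the sample is listed explicitly.

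Keywords: approximation scheme; Generalized Mallows Model; Hamming distance; learning; matching; NP-hardness

## 1. Introduction

Matchings between two sets of objects are observed in tracking, in classification and in educational testing. A standard model for such data is the Mallows Model (MM) [15], in which the probability of a permutation depends exponentially on its distance to a central one. The Generalized Mallows Model (GMM) [8] has a separate dispersion parameter for each term of the distance.

Under Kendall's-$\tau$ distance, finding the maximum likelihood estimate (MLE) of the center is NP-hard [2], and exact search methods have been developed [16]. Recent work estimates the center consistently when the distance is an unknown $L_\alpha$ distance [1], and approximates medians under weighted distances with given weights [5].

The GMM under the Hamming distance is due to Irurozki, Calvo and Lozano [12]. Their learning theorem [12, Theorem 4] states that the solution $\sigma_{\rm LAP}$ of a linear assignment problem is an asymptotically unbiased estimator of the central matching. They use it as an approximate MLE, without a bound on the likelihood that is lost. They also conjecture that the exact problem is NP-hard [12, Section 5.2]. To our knowledge, neither question has been settled since.

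In this paper, we address both. Theorem 1 shows that, with real dispersion parameters, the average log-likelihood of any sample can be maximized to any fixed additive accuracy in randomized polynomial time. For $n\ge5$, this also gives a consistent polynomial-time estimator whenever at most one dispersion parameter is zero, regardless of the signs. Theorem 2 shows that accuracy $\exp(-n^\alpha)$, and hence exact maximization, is NP-hard under Turing reductions.

Both results rest on one observation: apart from a separable entropy term, the likelihood is nearly determined by a few power sums of the selected frequencies. The algorithm combines this with the exact matching algorithms of Mulmuley, Vazirani and Vazirani [17] and Berstein and Onn [3].

The reduction needs small multisets of integers with many equal power sums, that is, solutions of the Prouhet–Tarry–Escott problem. Gandikota, Ghazi and Grigorescu [9] used such solutions as gadgets in hardness proofs, and identified their efficient construction as an open problem. We avoid that problem by letting the likelihood oracle construct them: each solution is used to find one of at least twice the order.

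The paper has four more sections. Section 2 collects definitions and tools. Section 3 analyzes the likelihood. Section 4 proves the two learning theorems, and Section 5 gives the conclusions.

## 2. Permutations and polynomials: definitions and preliminary results

A matching is a permutation $\sigma$ of $\{1,\dots,n\}$, where $n\ge2$. We write $H_j(\sigma)=1$ if $\sigma(j)\ne j$, and $H_j(\sigma)=0$ otherwise. Let $S(k)$ be the number of derangements of $k$ items. Then $S(1)=0$, $S(k)\ge1$ for $k\neq 1$, and $|S(k)-k!/e|\le1$. The elementary symmetric polynomial of degree $k$ is denoted by $\gamma_k$, and the Kullback–Leibler divergence by $\mathrm{KL}$.

### 2.1. Frequency matrix

For a sample $\sigma_1,\dots,\sigma_m$, let $F_{ij}$ count the indices $s$ with $\sigma_s(i)=j$. We call $1-F_{ij}/m$ the *value* of the cell $(i,j)$. By König's theorem, every nonnegative integer matrix with all row and column sums equal to $m$ is the frequency matrix of a sample. Such a sample can be found in time $\mathrm{poly}(n,m)$.

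We use the following *exact matching* algorithm [3, Theorem 1.2]; see also [17]. Given integer weights in $[0,W]$ on the cells and a target, it runs in time $\mathrm{poly}(n,W)$. If some matching has total weight equal to the target, it finds one with probability at least $1/2$.

### 2.2. Algebraic results

For an integer polynomial $P(\zeta)=\sum_i a_i\zeta^i$, put $\|P\|=\sum_i|a_i|$ and $\mu_l(P)=\sum_i a_ii^l$. The *size* of $P$ is the larger of $\deg P$ and $\|P\|$. Its *order*, $\operatorname{ord}P$, is the multiplicity of the root $1$, with $\operatorname{ord}0=\infty$. Thus $\operatorname{ord}P\ge k$ if and only if $\mu_l(P)=0$ for all $l<k$.

The next lemma is the classical pigeonhole argument for the Prouhet–Tarry–Escott problem [11, Chapter 21].

**Lemma 1.** *For every large integer $\kappa$ there is a polynomial with constant term $1$, coefficients in $\{-1,0,1\}$, degree less than $\kappa^3$ and order at least $100\kappa$.*

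**Proof.** There are $2^{\kappa^3}$ polynomials of degree less than $\kappa^3$ with coefficients in $\{0,1\}$. Their vectors $(\mu_l)_{l<100\kappa}$ take at most $(\kappa^{300\kappa}+1)^{100\kappa}<2^{\kappa^3}$ values. Subtract two polynomials with the same vector, and divide by the lowest term. □

**Lemma 2.** *Every coefficient of a real polynomial $P$ of degree at most $k$ has absolute value at most $32^k\int_0^1|P|$.*

**Proof.** The shifted Legendre polynomial of degree $l$ is bounded by $1$ on $[0,1]$ and has squared norm $1/(2l+1)$. Its coefficients are $\pm\binom li\binom{l+i}i$, of absolute value at most $8^l$. Expanding $P$ in this basis gives the factor $\sum_{l\le k}(2l+1)8^l\le32^k$. □

### 2.3. Analytic results

We use three standard facts.

* **Markov's inequality for polynomials.** If $\deg P\le k$, then $\max_{[0,s]}|P'|\le(2k^2/s)\max_{[0,s]}|P|$.
* **Borell's lemma** [4]. If a log-concave density gives mass at least $2/3$ to $[a-b,a+b]$, then it gives mass at most $2^{-\lambda/2}$ to the complement of $[a-\lambda b,a+\lambda b]$, for every $\lambda\ge1$.
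* **Continuity along segments** [18, Corollary 7.5.1]. If $f$ is a closed proper convex function and $f(y')<\infty$, then $f((1-s)y+sy')\to f(y)$ as $s\downarrow0$. We always take $y'=(\frac12,\dots,\frac12)$.

## 3. Likelihood of the generalized Mallows model

The GMM with central matching $\sigma_0$ and dispersion parameters $\theta\in\mathbb R^n$ gives $\sigma$ the probability $\exp(-\sum_j\theta_jH_j(\sigma\sigma_0^{-1}))/\psi(\theta)$. Let $y(\sigma_0)$ list the values of the cells selected by $\sigma_0$, so that $y_j=1-F_{\sigma_0^{-1}(j),j}/m$. By [12, Equation (5.3)], the log-likelihood divided by $m$ is $L(y(\sigma_0),\theta)$, where

$$L(y,\theta)=-\langle\theta,y\rangle-\ln\psi(\theta).$$

We put $\Phi(y)=\sup_{\theta\in\mathbb R^n}L(y,\theta)$. The MLE of the central matching maximizes $\Phi(y(\sigma_0))$.

### 3.1. Partition function

Write $v_j=e^{-\theta_j}$. Grouping permutations by their unfixed points gives $\psi(\theta)=\sum_kS(k)\gamma_k(v)$. Integral formulas for such sums are classical [7]. For an interval $I\subseteq[0,\infty)$ of positive length, define

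$$\psi_I(\theta)=\int_Ie^{-u}\prod_j(1+uv_j)\,du .$$

Let $\rho_{I,\theta}$ be the integrand normalized to a density on $I$. This density is log-concave. Define $L_I$ and $\Phi_I$ by using $\psi_I$ in place of $\psi$. The subscript $+$ stands for $I=[0,\infty)$, so that $\psi_+=\sum_kk!\,\gamma_k(v)$ and $\Phi_+\le\Phi_I$.

Expanding the product shows that $\psi_I$ normalizes an exponential family with full support on $\{0,1\}^n$. Hence $L_I(y,\cdot)$ is concave, and it has a unique maximizer when $y\in(0,1)^n$.

### 3.2. A separable upper bound

Fix $I$ and a *reference vector* $y^*\in(0,1)^n$. Let $\theta^*$ maximize $L_I(y^*,\cdot)$, put $\rho=\rho_{I,\theta^*}$, and let $E$ denote expectation over $u\sim\rho$. For $x\in[0,1]$ define

$$\ell(x)=\sup_{t\in\mathbb R}\{-tx-E\ln(1+ue^{-t})\},\qquad d(x,t)=\ell(x)+tx+E\ln(1+ue^{-t})\ge0 .$$

For $0<x<1$ the supremum is attained at the unique solution $t(x)$ of

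$$x=E\,\frac{ue^{-t}}{1+ue^{-t}}.\tag{3.1}$$

The following identity is a form of the Gibbs variational principle.

**Lemma 3.** *Let $c=E[u+\ln\rho(u)]$. For all $y\in[0,1]^n$ and $\theta\in\mathbb R^n$,*

$$L_I(y,\theta)=c+\sum_j\ell(y_j)-\sum_jd(y_j,\theta_j)-\mathrm{KL}(\rho\,\|\,\rho_{I,\theta}).\tag{3.2}$$

*Moreover, $\theta_j^*=t(y_j^*)$. Therefore $\Phi_I(y)\le c+\sum_j\ell(y_j)$, with equality at $y=y^*$.*

**Proof.** By definition, $\mathrm{KL}(\rho\|\rho_{I,\theta})=c-\sum_jE\ln(1+uv_j)+\ln\psi_I(\theta)$. This is (3.2). The stationarity equations for $\theta^*$ are (3.1) with $x=y_j^*$. □

### 3.3. Truncation of the integral

We next show that a short interval $I$ is enough. Put

$$V=V(y)=\sum_jy_j^2,\qquad \bar u=1+\sum_jy_j,\qquad W(y)=\{u:|u/\bar u-1|\le V^{-1/3}\},$$

and let $\eta(V)=\exp(-V^{1/7})$. From now on, $V_0$ is a sufficiently large absolute constant.

**Lemma 4.** *Let $y\in(0,1)^n$, $V\ge V_0$ and $I\supseteq W(y)$. Then:*

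*(a) $|\Phi(y)-\Phi_I(y)-1|\le\eta(V)$.*

*(b) If $L_I(y,\theta)\ge\Phi_I(y)-1/400$, then $L(y,\theta)\ge L_I(y,\theta)+1-\eta(V)$.*

**Proof.** Apply Section 3.2 with the interval $[0,\infty)$ and the reference vector $y$. Put $v_j^*=e^{-\theta_j^*}$, $p_j(u)=uv_j^*/(1+uv_j^*)$ and $s(u)=\sum_jp_j(u)/u$. Then $Ep_j(u)=y_j$ and $\rho'=(s-1)\rho$. Integration by parts gives $Eu=\bar u$, and also

$$E[(u-\bar u)(s(\bar u)-s(u))]=E[(u-\bar u)(1-s(u))]=1-\bar u\rho(0)\le1 .$$

Jensen's inequality gives $p_j(\bar u)\ge y_j$. We also have $p_j(u)/u\ge p_j(\bar u)/\max(u,\bar u)$. Hence, with $\xi=u/\bar u-1$,

$$(u-\bar u)(s(\bar u)-s(u))=(u-\bar u)^2\sum_j\frac{p_j(u)p_j(\bar u)}{u\bar u}\ge\frac{V\xi^2}{\max(1,1+\xi)} .$$

Since $E\max(1,1+\xi)\le2$, the Cauchy–Schwarz inequality yields $E|\xi|\le\sqrt{2/V}$.

Let $\Omega=\{\theta:L_+(y,\theta)\ge\Phi_+(y)-1/200\}$, and take $\theta\in\Omega$. By (3.2) and Pinsker's inequality, $\rho_{+,\theta}$ is within $1/20$ of $\rho$ in total variation. It therefore gives mass at most $\sqrt2/6+1/20<1/3$ to $\{|\xi|>6/\sqrt V\}$. By Borell's lemma, its mass outside $W(y)$ is at most $\tau=2^{-V^{1/6}/12}$.

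Thus $1-\tau\le\psi_I/\psi_+\le1$ on $\Omega$. As $\bar u>V$, the interval $[1,2]$ is disjoint from $W(y)$. So on $\Omega$ we also have

$$|\psi-\psi_+/e|\le\prod_j(1+v_j)\le e^2\int_1^2e^{-u}\prod_j(1+uv_j)\,du\le e^2\tau\psi_+ .$$

Let $G$ be either of the concave functions $L(y,\cdot)-1$ and $L_I(y,\cdot)$. For large $V_0$, these estimates give $|G-L_+(y,\cdot)|\le\eta(V)/2$ on $\Omega$.

For $\theta\notin\Omega$, the segment from $\theta^*$ to $\theta$ crosses the boundary of $\Omega$ at some point $\theta'$. There,

$$G(\theta')\le\Phi_+(y)-1/200+\eta(V)/2<G(\theta^*).$$

Concavity gives $G(\theta)\le G(\theta')$. Hence $|\sup G-\Phi_+(y)|\le\eta(V)/2$, which proves (a). The same bound shows that the hypothesis of (b) forces $\theta\in\Omega$, which proves (b). □

Apply (a) with the interval $[0,\infty)$, and use $\Phi_+\le\Phi_I$ and continuity along segments. For every interval $I$ and every $y\in[0,1]^n$ with $V(y)>V_0$, we obtain

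$$\Phi(y)\le\Phi_I(y)+1+\eta(V(y)).\tag{3.3}$$

### 3.4. Dependence on the power sums

Let $h(x)=x\ln x+(1-x)\ln(1-x)$. When $I$ is short, $\ell-h$ extends analytically to a large disc.

**Lemma 5.** *In the setting of Section 3.2, let $u_0\in I$, $R\ge2$ and $\xi=u/u_0-1$. Suppose that $|\xi|\le1/(100R)$ on $I$. Then there are functions $g$, $p$ and $Y$, analytic on the disc of radius $R$ about $0$, such that:*

*(a) $\ell(x)=h(x)-x\ln u_0+g(x)$ on $[0,1]$, with $g(0)=0$ and $|g|\le R$ on the disc.*

*(b) $|p|\le2R$ and $|Y(w)-w|\le0.06|w|$ on the disc.*

*(c) For $0<x<1$, we have $0<p(x)<1$, $Y(p(x))=x$ and*

$$1+ue^{-t(x)}=\frac{1+\xi p(x)}{1-p(x)} .$$

**Proof.** Substitute $w=u_0e^{-t}/(1+u_0e^{-t})$. Then $1+ue^{-t}=(1+\xi w)/(1-w)$, and the expression maximized in the definition of $\ell(x)$ becomes

$$x\ln w+(1-x)\ln(1-w)-x\ln u_0-E\ln(1+\xi w).\tag{3.4}$$

Equation (3.1) becomes $x=Y(w)$, where

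$$Y(w)=w+w(1-w)\beta(w),\qquad\beta(w)=E\frac{\xi}{1+\xi w}.$$

For complex $|w|\le2R$, the function $\beta$ is analytic and $|\beta|\le1/(50R)$. Hence $|Y(w)-w|\le0.06|w|$. By Rouché's theorem, for each $|x|\le R$ the equation $Y(w)=x$ has exactly one root $p(x)$ in $|w|<2R$. This root is simple, so $p$ is analytic. This proves (b) and (c).

Write $p=p(x)$. Then $x=p\,(1+(1-p)\beta(p))$ and $1-x=(1-p)(1-p\beta(p))$. Substituting in (3.4) gives the formula in (a) on $(0,1)$, with

$$g(x)=-x\ln(1+(1-p)\beta(p))-(1-x)\ln(1-p\beta(p))-E\ln(1+\xi p).$$

The endpoints follow by continuity. Each logarithm has modulus at most $0.07$, so $|g|\le0.07(2R+2)\le R$. Finally, $p(0)=0$ gives $g(0)=0$. □

By Cauchy's estimate, the Taylor coefficients of $g$ at $0$ satisfy $|g_i|\le R^{1-i}$. In particular, $|g|\le2$ on $[0,1]$.

**Proposition 1.** *Let $k\ge4$, $0\le b\le1$ and $V_1>V_0$. Let $y,y'\in[0,1]^n$ satisfy $V(y),V(y')\ge V_1$. Suppose that $|\sum_j\varphi(y_j)-\sum_j\varphi(y'_j)|\le b$ for each $\varphi\in\{x,x^2,\dots,x^k,h\}$. Then*

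$$\Phi(y')\le\Phi(y)+2\eta(V_1)+2^{-k}+b(\ln(n+1)+3).$$

**Proof.** By continuity along segments, we may assume that both vectors lie in $(0,1)^n$. Take the reference vector $y$, and put $I=W(y)$, $u_0=\bar u\le n+1$ and $R=V(y)^{1/3}/100$. Lemmas 3 and 4 and Equation (3.3) give

$$\Phi(y')-\Phi(y)\le2\eta(V_1)+\sum_j(\ell(y'_j)-\ell(y_j)).$$

Expand $\ell$ by Lemma 5(a). The entropy term, the linear term and the terms of $g$ of degree at most $k$ contribute at most $b(1+\ln u_0+2)$.

On $[0,1]$, the rest of $g$ is bounded by $2R^{-k}x^2$. It contributes at most $6V(y)R^{-k}=6\cdot10^6R^{3-k}$. This is at most $2^{-k}$ when $V_0$ is large. □

## 4. Learning

We first fit the dispersion parameters for a given central matching. We then consider the joint problem, approximately and exactly.

### 4.1. Dispersion parameters

The supremum defining $\Phi$ need not be attained, so we bound the region that has to be searched.

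**Lemma 6.** *Let $y=y(\sigma_0)$ come from a sample, and let $0<\varepsilon\le1/2$. In time $\mathrm{poly}(n,\log m,\log(1/\varepsilon))$ one can find $\theta$ with $L(y,\theta)\ge\Phi(y)-\varepsilon$, and evaluate $L(y,\theta)$ to within $\varepsilon$.*

**Proof.** Since $L$ is an average of logarithms of probabilities,

$$1\le e^{-L(y,\theta)}=\sum_{X\subseteq\{1,\dots,n\},\ |X|\ne1}S(|X|)\,e^{-\langle\theta,1_X-y\rangle}.$$

Take $\theta$ within $\varepsilon/3$ of the supremum and with $L(y,\theta)\ge L(y,0)=-\ln n!$. Every inner product in the sum is then at least $-\ln n!$. Put $b=\ln(3\,n!/\varepsilon)$, and consider the feasible system

$$\langle\theta',1_X-y\rangle\ge\min\{\langle\theta,1_X-y\rangle,\,b\}\qquad(|X|\ne1).$$

Its coefficients are multiples of $1/m$ in $[-1,1]$, and its right-hand sides lie in $[-b,b]$. By Cramer's rule, it has a solution with $\|\theta'\|_\infty\le n!\,m^nb$. This solution satisfies $e^{-L(y,\theta')}\le e^{-L(y,\theta)}+\varepsilon/3$, so $L(y,\theta')\ge\Phi(y)-2\varepsilon/3$.

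It remains to maximize a concave Lipschitz function on a box of polynomial bit length, which the ellipsoid method does in polynomial time [10]. The usual recursion for $\gamma_k$ computes $\psi$ without subtractions. Hence $L$ can be evaluated in floating point arithmetic with polynomially many bits. □

### 4.2. Approximate MLE for the GMM

**Theorem 1.** *There is a randomized algorithm which takes any sample of $m$ permutations of $n$ items and any $0<\varepsilon\le1/2$, and runs in time $\mathrm{poly}(m)\,n^{O(\log^7(1/\varepsilon))}$. With probability at least $1-2^{-m}$, it returns a matching $\hat\sigma$ and $\hat\theta\in\mathbb R^n$ such that*

$$L(y(\hat\sigma),\hat\theta)\ge\max_{\sigma_0}\,\sup_{\theta\in\mathbb R^n}L(y(\sigma_0),\theta)-\varepsilon .$$

**Proof.** Put

$$V_1=V_0+1+\ln^7(16/\varepsilon),\qquad k=3+\lceil\log_2(1/\varepsilon)\rceil,\qquad M=\lceil16n(\ln(n+1)+3)/\varepsilon\rceil .$$

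The algorithm has three stages.

1. List all matchings that use at most $4(V_1+1)$ cells of value at least $1/2$. Each column has at most one cell of smaller value, so this takes time $n^{O(V_1)}$.
2. To each cell, of value $x$, attach $k+1$ integers in $[0,M]$ that are within $1$ of $Mx,\dots,Mx^k$ and $-Mh(x)$. Use them as the digits of a weight in base $nM+1$. For every target below $(nM+1)^{k+1}$, run the exact matching algorithm $m$ times. Add the matchings found to the list.
3. Apply Lemma 6 with accuracy $\varepsilon/8$ to every listed matching. Return the pair with the largest computed likelihood.

The number of targets is $n^{O(\log^2(1/\varepsilon))}$, so the running time is as stated.

Let $\pi$ be an optimal matching. If $V(y(\pi))\le V_1+1$, then $\pi$ is listed in stage 1.

Otherwise, with probability at least $1-2^{-m}$, stage 2 lists a matching $\pi'$ with the same weight as $\pi$. No carries occur when the weights are added. Hence Proposition 1 applies with $b=2n/M$, and it gives $\Phi(y(\pi'))\ge\Phi(y(\pi))-3\varepsilon/8$. Stage 3 loses at most a further $3\varepsilon/8$. □

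Randomness is used only for exact matching. A deterministic algorithm for that problem is announced in [6], but we do not rely on it.

The estimator $\sigma_{\rm LAP}$, which maximizes $\sum_iF_{i,\sigma(i)}$, cannot be consistent for all signs of $\theta$. If all $\theta_j$ have the same negative value, then the cells of $\sigma_0$ have the smallest expected frequency and all other cells have equal expected frequency. So $\sigma_{\rm LAP}$ eventually avoids every cell of $\sigma_0$. The new estimator needs no sign condition.

**Corollary 1.** *With $\varepsilon=\min\{1/2,\exp(-(\ln m/\ln n)^{1/7})\}$, the algorithm runs in time polynomial in $n$ and $m$. Fix $n\ge5$ and a GMM in which at most one $\theta_j$ is zero. For i.i.d. samples from this model, $\Pr(\hat\sigma=\sigma_0)\to1$ as $m\to\infty$.*

**Proof.** The time bound follows by substitution. For each matching $\pi$, the vector $y(\pi)$ converges almost surely to its mean $\bar y(\pi)$. The model has full support, so $\bar y(\pi)$ is interior to the domain of $\Phi$. There $\Phi$ is continuous and its supremum is attained.

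The difference $\Phi(\bar y(\sigma_0))-\Phi(\bar y(\pi))$ is the minimum KL divergence from the true model to a GMM with center $\pi$. Since $\varepsilon\to0$, it suffices to show that no GMM with center $\pi\ne\sigma_0$ equals the true model.

Represent a GMM by the matrix with entries $\theta_j\mathbb 1_{\sigma_0(i)=j}$. If two models agree, the difference of their matrices has the same sum over every matching. It therefore has the form $(a_i+b_j)$.

Each row and column of the difference has at most two nonzero entries. Since $n\ge5$, any two rows vanish in a common column, and any two columns vanish in a common row. Thus $a$ and $b$ are constant, and the difference is zero. The two centers then share at least $n-1$ cells, so they are equal. □

### 4.3. Exact MLE for the GMM

Fix $\alpha>0$, and let $\Theta$ be either $\mathbb R^n$ or $[0,\infty)^n$. An *MLE oracle* receives an explicit list of permutations. It returns a matching $\hat\sigma$ such that

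$$\sup_{\theta\in\Theta}L(y(\hat\sigma),\theta)\ge\max_{\sigma_0}\,\sup_{\theta\in\Theta}L(y(\sigma_0),\theta)-\exp(-n^\alpha).$$

**Theorem 2.** *For every fixed $\alpha>0$ and either choice of $\Theta$, every problem in NP can be solved in deterministic polynomial time with an MLE oracle. In particular, finding the exact MLE of the central matching is NP-hard under Turing reductions.*

The proof rests on the following proposition. Given polynomials $P_0,\dots,P_N$ and $z\in\{0,1\}^N$, write $P_z=P_0+\sum_{e=1}^Nz_eP_e$.

**Proposition 2.** *There is a constant $\kappa_0=\kappa_0(\alpha)$ with the following property. Suppose we are given an integer polynomial $q$ of finite order $\kappa\ge\kappa_0$, and integer polynomials $P_0,\dots,P_N$ with $N\le2\kappa^3$. Suppose that all these polynomials have size at most $\kappa^3$. Then there is a procedure that runs in time $\mathrm{poly}(\kappa)$ and makes one oracle call. If $\operatorname{ord}P_z\ge100\kappa$ for some $z$, it returns $\hat z$ with $\operatorname{ord}P_{\hat z}\ge2\kappa$.*

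**Proof.** We build a sample whose competitive matchings correspond to the vectors $z$. The separable term in (3.2) will be almost the same for all of them, and the remaining terms will detect the order of $P_z$.

Fix an integer $a\ge\max(18000,1/\alpha)$, and set

$$K=100\kappa,\qquad B=\kappa^{300},\qquad s_1=B^{-7},\qquad s_0=B^{-1500},$$

$$n=B^a,\qquad m=30n^2,\qquad R=n^{1/4},\qquad\omega=n^{-20\kappa}.$$

All estimates below hold when $\kappa$ is large in terms of $a$. In particular, $\exp(-n^\alpha)\le\omega$ and $\eta(4n/9)\le\omega$.

We identify multisets with counting measures. For a signed measure $\Gamma$, we write $\|\Gamma\|$ for the sum of its absolute masses and $\langle\Gamma,\varphi\rangle=\int\varphi\,d\Gamma$. For $P=\sum_ia_i\zeta^i$, let $[P]_s$ put mass $a_i$ at $2/3+is$. Thus

$$\langle[P]_s,(x-2/3)^l\rangle=s^l\mu_l(P).\tag{4.1}$$

*Step 1: the reference vector.* Let $\mathcal S$ consist of the numbers $i2^l/m\le s_1$ with integers $1\le i\le32\kappa^4$ and $l\ge0$. Then $|\mathcal S|<B$.

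A *node* is a point $2/3+is$ with $1\le i\le B$ and $s\in\mathcal S\cup\{s_0\}$. There are at most $B^2$ nodes. They are multiples of $1/m$ and lie in $J=[2/3,\,2/3+B^{-6}]$. Let $y^*$ contain each node $B^2$ times, with all its other coordinates equal to $2/3$.

Apply Section 3.2 to $y^*$ and

$$I=[2n/3-n^{2/3},\ 2n/3+n^{2/3}].$$

On $I$ we have $|(\ln\rho)'|\le1$ and $\max\rho\ge1/n$. So there is an interval $[u_0,u_0+1]\subseteq I$ on which $\rho\ge1/(3n)$. Lemma 5 applies with this $u_0$ and with $R=n^{1/4}$.

For $x\in J$, Equation (3.1) implies $\ln(ue^{-t(x)})\in[-1,2]$ for all $u\in I$. Hence $0<t(x)\le\ln n+1$. It also follows that $\partial_t^2d(x,t)=E[ue^{-t}/(1+ue^{-t})^2]\ge1/25$ whenever $|t-t(x)|\le1$. By convexity,

$$d(x,t)\ge\min\{1,(t-t(x))^2\}/50\qquad(x\in J).\tag{4.2}$$

Values of $\ell$ on $J$ can be computed to polynomially many bits in polynomial time. Indeed, the ellipsoid method maximizes $L_I(y^*,\cdot)$ on $[0,\ln n+1]^n$. Equations (3.2) and (4.2) turn accuracy in the objective into accuracy in $\theta^*$. An error $\delta$ in each coordinate of $\theta^*$ changes $\ln\rho$ by at most $2n\delta$.

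To compute $E\ln(1+ue^{-t})$, expand the logarithm about the midpoint of $I$. The series converges geometrically, and each term integrates a polynomial times $e^{-u}$. A one-dimensional concave maximization then gives $\ell$.

*Step 2: cancelling the separable term.* The Taylor coefficients of $h$ at $2/3$ are

$$h_l=\frac{3^{l-1}+(-1)^l(3/2)^{l-1}}{l(l-1)}\in[1,3^l]\qquad(l\ge2).$$

By Lemma 5(a), those of $\ell$ have absolute value at most $4^l$ for $l\ge2$. Put $\lambda_e=\langle[qP_e]_{s_0},\ell\rangle$. Since $qP_e$ has order at least $\kappa$ and size at most $B$,

$$|\lambda_e|\le2B(4Bs_0)^\kappa\le s_1^{2K}.$$

We cancel $\lambda_e$ using $Q=q^{100}$, which has order exactly $K$ and size at most $B$. For $0\le s\le s_1$, let

$$f(s)=\langle[Q]_s,h\rangle=\sum_{l\ge K}h_l\mu_l(Q)s^l .$$

The coefficient of $s^l$ has absolute value at most $B(3B)^l$, and that of $s^K$ has absolute value at least $1$. Apply Lemma 2 to the Taylor polynomial of degree $2K$, rescaled to $[0,1]$. This gives

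$$\max_{[0,s_1]}|f|\ge32^{-2K}s_1^K-(3Bs_1)^{2K}\ge s_1^{2K}.$$

We claim that, whenever $n^{-K}\le|r|\le s_1^{2K}$, some $s\in\mathcal S$ and some sign satisfy

$$|r\pm f(s)|\le|r|/2.\tag{4.3}$$

Let $s^*$ be the first point with $|f(s^*)|=|r|$. Since $|f(s)|\le(6Bs)^K$, we have $s^*\ge1/(6Bn)$, so $ms^*\ge16\kappa^4$. Therefore $\mathcal S$ contains a point $s$ with $0\le s^*-s\le s^*/(16\kappa^4)$.

The Taylor polynomial of $f$ of degree $\kappa^2$ is within $n^{-K}/8$ of $f$ on $[0,s_1]$. It is thus bounded by $2|r|$ on $[0,s^*]$. By Markov's inequality, its derivative there is at most $4\kappa^4|r|/s^*$ in absolute value. Hence $|f(s)-f(s^*)|\le|r|/4+n^{-K}/4\le|r|/2$, which proves (4.3).

For each $e\ge1$, start from $r=\lambda_e$. Repeatedly try all $s\in\mathcal S$ and both signs, and replace $r$ by the candidate $r\pm f(s)$ of least absolute value. With all quantities computed to within $n^{-2K}$, each step multiplies $|r|$ by at most $2/3$, until we can certify that $|r|\le2n^{-K}$. This produces a sum $T_e$ of at most $\kappa^2$ measures $\pm[Q]_s$ with

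$$|\lambda_e+\langle T_e,h\rangle|\le2n^{-K}.$$

Define

$$\Gamma_0=[qP_0]_{s_0},\qquad\Gamma_e=[qP_e]_{s_0}+T_e\quad(e\ge1),\qquad\Gamma_z=\Gamma_0+\sum_{e\ge1}z_e\Gamma_e .$$

These measures have integer masses, total mass zero, and support in the nodes together with $2/3$. Both $\sum_e\|\Gamma_e\|$ and $\sum_e\|T_e\|$ are at most $B^2$.

Suppose that a measure $\Gamma$ on $[0,1]$ annihilates all polynomials of degree less than $K$. If $\varphi$ is analytic and bounded by $R$ on the disc of radius $R$, then Cauchy's estimate gives

$$|\langle\Gamma,\varphi\rangle|\le2\|\Gamma\|R^{1-K}\le\frac{\|\Gamma\|}{B^2}\cdot\frac\omega2 .\tag{4.4}$$

Applying this to $T_e$ and $g$, and using Lemma 5(a), we obtain

$$\sum_{e\ge1}|\langle\Gamma_e,\ell\rangle|\le2Nn^{-K}+\omega/2\le\omega.\tag{4.5}$$

*Step 3: the sample.* For $e\ge1$, let $\Gamma_e^+$ and $\Gamma_e^-$ be the positive and negative parts of $\Gamma_e$, each with two extra copies of $2/3$. These multisets have the same cardinality. Reserve a diagonal block of that size in an $n\times n$ matrix. Give its diagonal cells the values in $\Gamma_e^-$, and its cyclic superdiagonal cells the values in $\Gamma_e^+$.

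The measure $y^*+\Gamma_0-\sum_{e\ge1}\Gamma_e^-$ is nonnegative, by the choice of $y^*$. Use it for the values of the remaining diagonal cells. Call all the cells assigned so far *designated*. A designated cell of value $x$ has the integer frequency $m(1-x)\le m/3$.

Each row and column contains at most two designated cells. Its *deficit*, the amount it still needs in order to sum to $m$, therefore lies in $[m/3,m]$. We fill the other cells with integers in $[0,m/10]$.

By the integral max-flow min-cut theorem, this can be done in polynomial time if the following holds for every row set $X$ and column set $X'$: the deficit of $X$ is at most the capacity of $X\times X'$ plus the deficit of the columns outside $X'$. There are three cases.

* If $|X'|\ge12$, the capacity is at least $m|X|$, which covers the deficit of $X$.
* If $|X|\ge12$, the capacity covers the deficit of $X'$. This suffices, because the total row and column deficits are equal.
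* Otherwise, the deficit of $X$ is at most $11m\le(n-11)m/3$.

We turn the resulting frequency matrix into a sample as in Section 2.1, and give it to the oracle.

Call a matching *regular* if it uses only designated cells. In each block, a regular matching takes either the whole diagonal ($z_e=0$) or the whole superdiagonal ($z_e=1$). Its multiset of values is then $y^*+\Gamma_z$. Put $\Lambda=c+\langle y^*+\Gamma_0,\ell\rangle$. By (4.5), every regular matching satisfies

$$\Big|c+\sum_j\ell(y_j)-\Lambda\Big|\le\omega.\tag{4.6}$$

At most $2B^4$ designated cells have a value other than $2/3$, so their deviations from $2/3$ sum to at most $1/B$. Since $|\ell'|=O(\ln n)$ on $J$, the numbers $|\ell(x)-\ell(2/3)|$ sum to at most $1$ over the designated cells.

Every other cell has value $x\ge9/10$. For such a cell, Lemma 5(a) gives $\ell(x)-\ell(2/3)\le5-\frac7{30}\ln u_0$. By Lemma 3 and (4.6),

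$$\Phi_I(y)\le\Lambda-1\qquad\text{for every matching that is not regular.}\tag{4.7}$$

Finally, every matching has $V(y)\ge4n/9$. Every regular matching has $|\bar u-2n/3|\le2$, and hence $W(y)\subseteq I$.

*Step 4: a lower bound on the optimum.* Let $\operatorname{ord}P_z\ge K$, and let $y$ come from the corresponding regular matching. Choose $\theta_j=t(y_j)$. These numbers are positive, so $\theta\in\Theta$. By Lemma 5(c), the ratio $\rho_{I,\theta}/\rho$ is proportional to $e^{U_z}$, where

$$U_z(u)=\langle\Gamma_z,\ \ln(1+\xi p(\cdot))\rangle,\qquad\xi=u/u_0-1 .$$

The measure $\Gamma_z$ annihilates all polynomials of degree less than $K$. So (4.4) gives $|U_z|\le\omega/2$ on $I$, and hence $\mathrm{KL}(\rho\|\rho_{I,\theta})\le\omega$.

Equations (3.2) and (4.6) now give $L_I(y,\theta)\ge\Lambda-2\omega$ and $\Phi_I(y)\le\Lambda+\omega$. By Lemma 4(b), $L(y,\theta)\ge\Lambda+1-3\omega$.

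Let $\hat y$ be the vector of the oracle's answer. Then $\Phi(\hat y)\ge\Lambda+1-4\omega$, and (3.3) gives

$$\Phi_I(\hat y)\ge\Lambda-5\omega.\tag{4.8}$$

By (4.7), the answer is regular. The procedure returns the corresponding vector $\hat z$.

*Step 5: the order of $P_{\hat z}$.* Let $\theta$ maximize $L_I(\hat y,\cdot)$. By (3.2), (4.6) and (4.8),

$$\sum_jd(\hat y_j,\theta_j)+\mathrm{KL}(\rho\|\rho_{I,\theta})\le\Delta,\qquad\text{where }\Delta=6\omega .$$

Equation (4.2) gives $|\theta_j-t(\hat y_j)|\le8\sqrt\Delta$. The function $\ln(1+ue^{-t})$ is $1$-Lipschitz in $t$. So $G=\ln(\rho_{I,\theta}/\rho)$ satisfies $|G-U_{\hat z}-C|\le8n\sqrt\Delta$ on $I$, for some constant $C$.

Put $\phi=e^G-1-G$. Then $E\phi=\mathrm{KL}(\rho\|\rho_{I,\theta})\le\Delta$ and $\phi\ge\min(G^2,|G|)/3$. Hence $E|G|\le3\Delta+\sqrt{3\Delta}\le5\sqrt\Delta$. Since $\rho\ge1/(3n)$ on $[u_0,u_0+1]$,

$$\int_0^1|U_{\hat z}(u_0+w)+C|\,dw\le23n\sqrt\Delta\le60\,n^{1-10\kappa}.\tag{4.9}$$

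Let $M_l=\langle\Gamma_{\hat z},p^l\rangle$. Then $M_0=0$, $|M_l|\le B^2$, and

$$U_{\hat z}(u_0+w)=\sum_{l\ge1}\frac{(-1)^{l-1}M_l}{l\,u_0^l}\,w^l .$$

Truncate this series at degree $12\kappa$, and apply Lemma 2 and (4.9). Since $n/2\le u_0\le n$, we get

$$|M_l|\le l\,u_0^l\,32^{12\kappa}\big(60\,n^{1-10\kappa}+B^2u_0^{-12\kappa}\big)\le n^{-3\kappa}\qquad(1\le l\le6\kappa).$$

Now let $i<3\kappa$. By Lemma 5(b) and Cauchy's estimate, the coefficient of $w^l$ in $(Y(w)-2/3)^i$ has absolute value at most $(2R)^iR^{-l}$. Since $Y(p(x))=x$,

$$|\langle\Gamma_{\hat z},(x-2/3)^i\rangle|\le(2R)^{3\kappa}\big(6\kappa\,n^{-3\kappa}+2B^2R^{-6\kappa}\big)\le n^{-\kappa/2}<s_0^{3\kappa}.$$

The measures $T_e$ contribute nothing to this moment, because $i<K$. By (4.1), the moment equals $s_0^i\mu_i(qP_{\hat z})$, an integer multiple of $s_0^i$. It must therefore be zero. Thus $\operatorname{ord}(qP_{\hat z})\ge3\kappa$, and $\operatorname{ord}P_{\hat z}\ge2\kappa$. □

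**Proof of Theorem 2.** Increase $\kappa_0$ so that Lemma 1 holds for all $\kappa\ge\kappa_0$. Call an integer polynomial *admissible* if it has finite order $\kappa\ge\kappa_0$ and size at most $\kappa^3$. Lemma 1 provides one fixed admissible polynomial, which is built into the reduction.

Given an admissible $q$ of order $\kappa$, apply Proposition 2 with $P_0=1$ and with the polynomials $\zeta^i$ and $-\zeta^i$ for $1\le i<\kappa^3$. Its hypothesis holds by Lemma 1. The result $P_{\hat z}$ has constant term $1$, so it is nonzero. Its size is at most $\kappa^3$, and its order lies in $[2\kappa,\kappa^3)$. It is therefore admissible, and the order has at least doubled.

Now take an instance of the NP-complete problem Exact Cover [13], with ground set $\{0,\dots,b-1\}$ and subsets $X_1,\dots,X_N$. Repeat the doubling step until $\kappa\ge b+N$. This takes $O(\log(b+N))$ oracle calls, and $\kappa$ remains $O((b+N)^3)$.

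Apply Proposition 2 once more, with

$$P_0=-\sum_{i<b}\zeta^i,\qquad P_e=\sum_{i\in X_e}\zeta^i .$$

Here $P_z=0$ exactly when $z$ describes an exact cover. If a cover exists, the procedure returns $\hat z$ with $\operatorname{ord}P_{\hat z}\ge2\kappa>b$, which forces $P_{\hat z}=0$. We accept if and only if the procedure returns an exact cover, and this can be checked directly. □

*Rankings and matchings.* For rankings under Kendall's-$\tau$, estimating the center is already NP-hard in the MM [2], and the total distance admits an approximation scheme [14]. For matchings, the best center for any given $\theta$ solves a linear assignment problem. The hardness in Theorem 2 thus comes from fitting the center and the dispersion parameters together.

## 5. Conclusions

With real dispersion parameters, the average log-likelihood of the GMM under the Hamming distance can be maximized on every sample to any fixed additive accuracy in randomized polynomial time. Inverse polynomial accuracy takes randomized quasi-polynomial time. Accuracy $\exp(-n^\alpha)$ is NP-hard under Turing reductions, which proves the hardness conjecture of [12].

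The results are theoretical, and the constants in the exponents are far too large for practical use. We do not show that the decision version belongs to NP, nor that it is hard under many-one reductions. Two further questions remain open: whether inverse polynomial accuracy is possible in polynomial time, and whether Theorem 1 extends to dispersion parameters constrained to be nonnegative.
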